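\documentclass[final,3p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PA}{\mathcal{P}}
\newcommand{\SSS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{Stochastic Approximation with Two Time Scales:\\ An Elementary Proof for the General Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of Borkar's limit theorem for two time scale stochastic approximation with non-convergent iterates. The theorem is false as originally stated. It is proved here under a step size condition that is also shown to be necessary, provided the Markov noise is aperiodic or the step sizes are regular (e.g., monotone).
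\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider the coupled iterations in $\R^d\times\R^s$ (see \cite{Borkar2T} and section 8.1 of \cite{BorkarBook})
\begin{equation}
\begin{aligned}
x(n+1) &= x(n) + a(n)[h(x(n),y(n)) + M(n+1)], \\
y(n+1) &= y(n) + b(n)[g(x(n),y(n)) + M'(n+1)],
\end{aligned} \label{SA}
\end{equation}
under the following standing hypotheses.
\begin{enumerate}
\item The maps $h$ and $g$ are Lipschitz.

\item The noises $\{M(n)\}, \{M'(n)\}$ are martingale differences for the filtration $\{\F_n\}$ that they generate together with $x(0), y(0)$, and for some constant $K$,
\begin{equation}
E\left[\|M(n+1)\|^2 + \|M'(n+1)\|^2 \,|\, \F_n\right] \leq K\left(1 + \|x(n)\|^2 + \|y(n)\|^2\right). \label{mgbd}
\end{equation}

\item The step sizes are positive numbers with
$$\sum_n a(n) = \sum_n b(n) = \infty, \qquad \sum_n (a(n)^2+b(n)^2) < \infty, \qquad b(n) = o(a(n)).$$

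\item The scheme is stable:
\begin{equation}
\sup_n(\|x(n)\|+\|y(n)\|) < \infty \ \mbox{ a.s.} \label{stable}
\end{equation}
\end{enumerate}

The classical theory \cite{Borkar2T} assumes that for each frozen $y$, the fast ODE $\dot{x} = h(x,y)$ has a globally asymptotically stable equilibrium. See \cite{Karmakar}, \cite{Yaji} for versions with Markov noise and set-valued drifts. Borkar \cite{BorkarGen} drops this assumption. His main result (Theorem 4.3 of the arXiv version, to which we refer throughout) asserts that the limit paths of the slow iterates are trajectories in an internally chain transitive invariant set of a differential inclusion. The inclusion is obtained by averaging $g$ over the invariant measures of the fast ODE, as in the deterministic theory of Artstein and Vigodner \cite{Artstein}. The argument in \cite{BorkarGen} draws on the tracking theory for Markov noise, a compact space of measure-valued paths, the theorems of Stockbridge \cite{Stockbridge} and Echeverr\'{\i}a \cite{Echeverria} on martingale problems, and the limit set theorem of \cite{BHS}.

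The proof below uses none of these. Its tools are martingale convergence, convergence of finite Markov chains, Gronwall's inequality and elementary compactness. The idea is that applying the fast flow to the iterates merely shifts them in fast time, and an average taken in slow time does not notice such a shift. Hence slow averages are invariant in the limit, and the differential inclusion follows by taking difference quotients.

The second half of this idea is a property of the step sizes, called (A1) below, which hypothesis 3 does not guarantee. In fact, \textit{the theorem of \cite{BorkarGen} is false as stated}: Example \ref{ex1} is a noiseless linear scheme with decreasing step sizes for which it predicts $y(n)\to 0$, whereas $y(n)\to 1/4$. We therefore prove the full conclusion under (A1), and show separately that it fails for some scheme whenever (A1) fails. If the Markov noise is absent or aperiodic, or if the step sizes are monotone, we thus obtain the theorem for exactly those step sizes for which it is true. The one case left out is periodic Markov noise with irregular step sizes, where the statement can fail even under (A1) (Example \ref{ex2}).

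Most ingredients have precedents. The invariance argument is that of Krylov and Bogolyubov, which Bena\"{\i}m and Schreiber \cite{BS} applied to stochastic approximation with one time scale. The null sequences of the next section come from Kushner and Clark \cite{KC}. The Gronwall estimate and the construction of chains follow \cite{Benaim}, \cite{BHS}. Summation by parts against a ratio of weights to step sizes is used for Euler schemes in \cite{LP}, \cite{PR}.

\section{Preliminaries}

As in \cite{BorkarGen}, we allow Markov noise $\{Z(n)\}$ with values in a finite set $\Z$. Write $w = (x,y)$, $w(n) = (x(n),y(n))$, $\xi(n) = (w(n),Z(n))$, and $\Delta q(n) = q(n+1)-q(n)$ for any sequence $q$. The iteration becomes
$$\Delta x(n) = a(n)[h(\xi(n)) + M(n+1)], \qquad \Delta y(n) = b(n)[g(\xi(n)) + M'(n+1)].$$
Hypotheses 1--4 remain in force, with $Z(0),\dots,Z(n)$ added to the generators of $\F_n$, and
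$$\Pr(Z(n+1) = z \,|\, \F_n) = p_{w(n)}(z|Z(n)),$$
where $p_w$ is an irreducible transition matrix that is Lipschitz in $w$. Its stationary distribution $\pi_w$ is locally Lipschitz in $w$ by Cramer's rule. For a function $\psi(w,z)$, put
$$\hat{\psi}(w) := \sum_z \pi_w(z)\psi(w,z), \qquad P\psi(w,z) := \sum_{z'} p_w(z'|z)\psi(w,z').$$
The vector field $F(w) := (\hat{h}(w),0)$ is locally Lipschitz with linear growth, so it generates a flow $\Phi_\sigma$ on $\R^{d+s}$. This flow keeps $y$ fixed and moves $x$ by the fast ODE
\begin{equation}
\dot{x} = \hat{h}(x,y). \label{fastODE}
\end{equation}

The fast and slow clocks are $\tau(n) := \sum_{k<n}a(k)$ and $t(n) := \sum_{k<n}b(k)$. Let $\bar{w}, \bar{y}$ be the piecewise linear interpolations given by $\bar{w}(\tau(n)) = w(n)$ and $\bar{y}(t(n)) = y(n)$, with $\bar{y}(t) = y(0)$ for $t<0$. For any sequence $e$, let $e^a$ and $e^b$ be the step functions equal to $e(n)$ on $[\tau(n),\tau(n+1))$ and on $[t(n),t(n+1))$, respectively. For $c \in \{a,b\}$, call $e$ \textit{$c$-null} if
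$$\int_t^{t+T} e^c(v)\,dv \to 0 \ \mbox{ as } t\to\infty, \mbox{ uniformly for bounded } T \geq 0.$$
Call a real sequence $\lambda(n)\to0$ \textit{$c$-regular} if $|\Delta\lambda(n)|/c(n)$ is $c$-null. We use three simple facts.
\begin{itemize}
\item[(N1)] The $c$-null sequences form a vector space. A sequence that is, for every $\epsilon>0$, eventually within $\epsilon$ of some $c$-null sequence is $c$-null. In particular, sequences tending to $0$ are $c$-null.
\item[(N2)] If $\sum_n c(n)e(n)$ converges, then $e$ is $c$-null, since $\int_0^t e^c$ interpolates the partial sums.
\item[(N3)] If $\lambda$ is $c$-regular and $q$ is bounded, then $\lambda(n)\Delta q(n)/c(n)$ is $c$-null. Indeed, $\lambda(n)\Delta q(n) = \Delta(\lambda q)(n) - q(n+1)\Delta\lambda(n)$, where the first term has a convergent sum and the second is $O(|\Delta\lambda(n)|)$.
\end{itemize}
By (N1) and (N2), a sequence $\lambda(n)\to0$ is $c$-regular if it is eventually monotone or if $\Delta\lambda(n) = o(c(n))$. Our two additional assumptions are:
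\begin{itemize}
\item[(A1)] For every bounded, uniformly continuous $u:[0,\infty)\to\R$ and every $\sigma>0$, the sequence $u(\tau(n)+\sigma) - u(\tau(n))$ is $b$-null.
\item[(A2)] Either (i) every $p_w$ is aperiodic, or (ii) $a$ is $a$-regular and $b$ is $b$-regular.
\end{itemize}

\begin{remark}\label{check}
(A1) holds if $b(n)/a(n) \sim r(n)$ for some $b$-regular $r$. To see this, let $U(\tau) := \int_\tau^{\tau+\sigma}u$ and $q(n) := U(\tau(n))$. Then $q$ is bounded and $U' = u(\cdot+\sigma)-u$ is bounded and uniformly continuous, so
$$U'(\tau(n)) = \Delta q(n)/a(n) + o(1) = r(n)\Delta q(n)/b(n) + o(1),$$
which is $b$-null by (N3). In particular, \textit{both (A1) and (A2) hold if $a(n)$ and $b(n)/a(n)$ are eventually nonincreasing}. This covers the usual pairs, such as $(n^{-\alpha}, n^{-\beta})$ with $1/2<\alpha<\beta\leq1$ and $(1/n, 1/(n\log n))$.
\end{remark}

Let $\{D(n)\}$ be martingale differences with $\sup_n E[\|D(n+1)\|^2|\F_n]<\infty$ a.s., and let $\{\gamma(n)\}$ be square summable constants. Then $\sum_n\gamma(n)D(n+1)$ converges a.s., because stopping it when the conditional variance first exceeds a given level leaves an $L^2$-bounded martingale. Hence by \eqref{mgbd} and \eqref{stable}, almost surely,
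\begin{equation}
\sum_n a(n)M(n+1) \ \mbox{ and } \ \sum_n b(n)M'(n+1) \ \mbox{ converge, and so } \ \Delta w(n)\to0. \label{mg}
\end{equation}
The next lemma removes the Markov noise on both time scales. A finite telescoping sum takes the place of the Poisson equation of \cite{Ben}.

\begin{lemma}\label{noise}
Assume (A2). Almost surely, for every continuous $\psi$, the sequence $\psi(\xi(n)) - \hat{\psi}(w(n))$ is both $a$-null and $b$-null.
\end{lemma}

\begin{proof}
Let $c\in\{a,b\}$. There is a countable set of bounded continuous functions that is dense for uniform convergence on compacts. By \eqref{stable} and (N1), it is therefore enough to treat one bounded continuous $\psi$. Subtracting $\hat{\psi}$, we may suppose that $\hat{\psi}=0$.

For bounded continuous $f$, the variables $D(n) := f(w(n-1),Z(n)) - Pf(\xi(n-1))$ are bounded martingale differences. For fixed $j\geq0$, the series $\sum_n c(n)D(n-j)$ thus converges a.s. Since $\Delta w(n)\to0$, (N1) and (N2) show that
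\begin{equation}
f(\xi(n-j)) - Qf(\xi(n-j-1)) \ \mbox{ is a.s.\ $c$-null} \label{onestep}
\end{equation}
for $Q=P$. In case (i) of (A2), keep $Q=P$. In case (ii), (N3) with $\lambda=c$ gives \eqref{onestep} also for the identity $I$, and we take $Q=(I+P)/2$. Either way \eqref{onestep} holds, and for each $w$ the matrix of $Q$ is irreducible and aperiodic with stationary distribution $\pi_w$. Summing \eqref{onestep} with $f=Q^j\psi$ over $0\leq j<\ell$, we find that
$$\psi(\xi(n)) - Q^\ell\psi(\xi(n-\ell)) \ \mbox{ is a.s.\ $c$-null for every } \ell.$$
As $\ell\to\infty$, the continuous functions $w\mapsto\max_z|Q^\ell\psi(w,z)|$ decrease to $|\hat{\psi}(w)|=0$, uniformly on compacts by Dini's theorem. Now apply (N1).
\end{proof}

\section{Asymptotics for the fast time scale}

In this section and the next, assume (A1) and (A2). Fix a sample path on which \eqref{stable}, \eqref{mg} and the conclusion of Lemma \ref{noise} hold. The rest of the proof is deterministic. Let $B = B_X\times B_Y$ be a product of closed balls containing all $w(n)$.

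\begin{lemma}\label{track}
The path $\bar{w}$ is uniformly continuous. For every $T>0$, $\bar{w}(\tau+\sigma) - \Phi_\sigma(\bar{w}(\tau)) \to 0$ as $\tau\to\infty$, uniformly in $\sigma\in[0,T]$.
\end{lemma}

\begin{proof}
The sequence $e(n) := \Delta w(n)/a(n) - F(w(n))$ has components
$$h(\xi(n)) - \hat{h}(w(n)) + M(n+1) \qquad \mbox{and} \qquad \frac{b(n)}{a(n)}\left[g(\xi(n)) + M'(n+1)\right],$$
so it is $a$-null by Lemma \ref{noise}, \eqref{mg}, (N1) and (N2). The derivative of $\bar{w}$ is $F(w^a)+e^a$, and $w^a-\bar{w}\to0$ by \eqref{mg}. Hence, uniformly in $\sigma\in[0,T]$,
$$\bar{w}(\tau+\sigma) = \bar{w}(\tau) + \int_0^\sigma F(\bar{w}(\tau+v))\,dv + o(1) \ \mbox{ as } \tau\to\infty.$$
Since $\bar{w}$ is continuous and $F$ is bounded on $B$, this gives the first claim. The path $\sigma\mapsto\Phi_\sigma(\bar{w}(\tau))$ solves the same equation without the $o(1)$, and $F$ is Lipschitz on the compact set $\Phi_{[0,T]}(B)$. Gronwall's inequality gives the second claim.
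\end{proof}

Let $\PA(B\times\Z)$ be the compact space of probability measures on $B\times\Z$ under weak convergence. It contains the occupation measures $\nu_{t,T}$ of the \textit{slow} time windows $[t,t+T]$, defined by
$$\int\psi\,d\nu_{t,T} := \frac{1}{T}\int_t^{t+T}\psi(\xi^b(v))\,dv.$$
Let $\SSS$ be the closed set of those $\nu\in\PA(B\times\Z)$ for which
\begin{equation}
\int(\psi-\hat{\psi})\,d\nu = 0 \qquad \mbox{and} \qquad \int(f\circ\Phi_\sigma - f)\,d\nu = 0 \label{S}
\end{equation}
for all continuous $\psi$ on $\R^{d+s}\times\Z$, all continuous $f$ on $\R^{d+s}$ and all $\sigma>0$. Denote by $J_y$ the set of invariant probability measures of \eqref{fastODE}. If $\nu\in\SSS$ has a point mass $\delta_y$ as its $y$-marginal, the two identities in \eqref{S} say, respectively, that
\begin{equation}
\mbox{its $(x,z)$-marginal has the form } \eta(dx)\pi_{x,y}(z), \qquad \mbox{and} \qquad \eta\in J_y. \label{form}
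\end{equation}

\begin{theorem}\label{fast}
For every $T>0$, all limit points of $\nu_{t,T}$ as $t\to\infty$ belong to $\SSS$.
\end{theorem}

\begin{proof}
It suffices to show that the integrands in \eqref{S}, evaluated at $\xi(n)$, are $b$-null. For the first, this is Lemma \ref{noise}. For the second, let $u := f\circ\bar{w}$. By Lemma \ref{track}, $u$ is bounded and uniformly continuous, and
$$f(\Phi_\sigma(w(n))) - f(w(n)) = u(\tau(n)+\sigma) - u(\tau(n)) + o(1).$$
This is $b$-null by (A1).
\end{proof}

\section{Asymptotics for the slow time scale}

The differential inclusion of \cite{BorkarGen} is
\begin{equation}
\dot{y}(t)\in H(y(t)), \qquad H(y) := \left\{\int\hat{g}(x,y)\,\eta(dx) : \eta\in J_y\right\}, \label{DI}
\end{equation}
where only those $\eta$ for which the integral exists are counted. A \textit{trajectory} is a locally absolutely continuous map $\R\to\R^s$ that satisfies \eqref{DI} a.e. Give $C(\R;\R^s)$ the topology of uniform convergence on compacts, and let $\Gamma$ be the set of limit points of $\bar{y}(t+\cdot)$ as $t\to\infty$.

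\begin{theorem}\label{slow}
The family $\{\bar{y}(t+\cdot) : t\geq0\}$ is relatively compact, and every $y^*\in\Gamma$ is a trajectory of \eqref{DI}. Moreover, for every $T>0$,
\begin{equation}
\lim_{t\to\infty}\ \inf_{y^*\in\Gamma}\ \sup_{0\leq v\leq T}\|\bar{y}(t+v) - y^*(v)\| = 0. \label{shadow}
\end{equation}
\end{theorem}

\begin{proof}
For $t\geq0$ we have
\begin{equation}
\bar{y}(t) = y(0) + \int_0^t g(\xi^b(v))\,dv + W(t), \label{ybar}
\end{equation}
where $W$ interpolates the partial sums of $\sum_n b(n)M'(n+1)$ and so converges as $t\to\infty$. Thus the bounded path $\bar{y}$ is uniformly continuous. The Arzel\`{a}--Ascoli theorem gives relative compactness, which implies \eqref{shadow}.

Let $\bar{y}(t_k+\cdot)\to y^*$ with $t_k\to\infty$. Fix $t\in\R$. For each $T>0$, let $\nu^T$ be a limit point of $\nu_{t_k+t,T}$ as $k\to\infty$. It lies in $\SSS$ by Theorem \ref{fast}. Its $y$-marginal is carried by $y^*([t,t+T])$, since $y^b-\bar{y}\to0$. By \eqref{ybar},
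$$\frac{y^*(t+T)-y^*(t)}{T} = \int g\,d\nu^T.$$
In particular, $y^*$ is Lipschitz and hence differentiable a.e. At a point $t$ of differentiability, let $T\downarrow0$ along a sequence for which $\nu^T$ converges to some $\nu\in\SSS$. The $y$-marginal of $\nu$ is $\delta_{y^*(t)}$, so \eqref{form} gives $\dot{y}^*(t) = \int g\,d\nu\in H(y^*(t))$.
\end{proof}

We use the following notions, as in \cite{BorkarGen}. A set $A\subset\R^s$ is \textit{invariant} if each of its points lies on a trajectory contained in $A$. A compact invariant $A$ is \textit{internally chain transitive} if for all $q,q'\in A$ and $\epsilon,T>0$ there are points $q=q_0,q_1,\dots,q_m=q'$ in $A$ with $m\geq1$, times $T_i>T$, and trajectories $y^i$ in $A$ such that
\begin{equation}
\|y^i(0)-q_i\|<\epsilon, \qquad \|y^i(T_i)-q_{i+1}\|<\epsilon, \qquad 0\leq i<m. \label{chain}
\end{equation}
We can now prove the main theorem.

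\begin{theorem}\label{main}
Assume (A1) and (A2). Almost surely, the set $\Lambda$ of limit points of $\bar{y}(t)$ as $t\to\infty$ is an internally chain transitive invariant set of \eqref{DI}, and each limit point of $\bar{y}(t+\cdot)$ in $C(\R;\R^s)$ is a trajectory contained in $\Lambda$.
\end{theorem}

\begin{proof}
The set $\Lambda$ is nonempty and compact, and every $y^*\in\Gamma$ takes its values in $\Lambda$. By Theorem \ref{slow}, every $y^*\in\Gamma$ is a trajectory and every point of $\Lambda$ is $y^*(0)$ for some $y^*\in\Gamma$. So $\Lambda$ is invariant.

Let $q,q'\in\Lambda$ and $\epsilon,T>0$. By \eqref{shadow}, for all large $t$ the path $\bar{y}(t+\cdot)$ is at distance less than $\epsilon/2$ on $[0,2T]$ from a member of $\Gamma$. Among such times choose $t'$ and $t''>t'+T$ with $\|\bar{y}(t')-q\|<\epsilon/2$ and $\|\bar{y}(t'')-q'\|<\epsilon/2$. Cut $[t',t'']$ into $m=\lceil(t''-t')/(2T)\rceil$ equal intervals $[t_i,t_{i+1}]$, $0\leq i<m$. Their lengths $T_i$ lie in $(T,2T]$. Let $y^i\in\Gamma$ approximate $\bar{y}(t_i+\cdot)$ as above, and put $q_i:=y^i(0)$ for $0<i<m$. The triangle inequality gives \eqref{chain}.
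\end{proof}

\begin{remark}
Only measures $\eta$ carried by $B_X$ occur in the proof, so $H$ may be reduced accordingly. No compactness or semicontinuity property of $y\mapsto J_y$ was needed.
\end{remark}

\begin{remark}
The other two theorems of \cite{BorkarGen} follow as well. Theorem 4.1 there, the tracking of solutions of \eqref{DI}, is \eqref{shadow}. Theorem 3.1 there concerns limits $\mu^*_\cdot$ of translates $\mu_{t_k+\cdot}$ of the path $\mu_t := \delta_{(x^b(t),Z^b(t))}$, in a topology in which integrals over bounded time intervals converge weakly. Pass to a subsequence with $\bar{y}(t_k+\cdot)\to y^*$. For $t\geq0$, the $(x,z)$-marginal of $\nu^T$ in the proof of Theorem \ref{slow} is then $T^{-1}\int_t^{t+T}\mu^*_v\,dv$. It tends to $\mu^*_t$ as $T\downarrow0$ for a.e.\ $t$, by Lebesgue's differentiation theorem applied to a countable dense set of test functions. So \eqref{form} gives $\mu^*_t(dx,z) = \eta_t(dx)\pi_{x,y^*(t)}(z)$ with $\eta_t\in J_{y^*(t)}$, for a.e.\ $t$.
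\end{remark}

\section{Necessity of the step size conditions}

This section is not needed for the proof above. It shows that neither added assumption can be dropped and that (A1) cannot be weakened. Each scheme considered has $s=1$, $M'\equiv0$ and $g(x,y,z) = \phi(x,z)-y$, that is,
\begin{equation}
\Delta y(n) = b(n)[\phi_n-y(n)], \qquad \phi_n := \phi(x(n),Z(n)). \label{test}
\end{equation}
In each case $\phi_n$ is bounded, so $\bar{y}$ is bounded and Lipschitz. Also, $\hat{\phi}$ has mean zero under every invariant measure for which its mean exists. Thus \eqref{DI} reads $\dot{y}=-y$, whose only nonempty compact invariant set is $\{0\}$, and the conclusion of Theorem \ref{main} forces $y(n)\to0$. On the other hand, if $\phi_n-\kappa$ is $b$-null for a constant $\kappa$, then every $y^*\in\Gamma$ is a bounded solution of $\dot{y}=\kappa-y$ on $\R$, and so $y(n)\to\kappa$.

\begin{example}\label{ex1}
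Identify $\R^2$ with $\mathbb{C}$. With no noise of either kind, take $h=ix$, $\phi=\mathrm{Re}\,x$, and
$$a(n)=\frac{1}{n}, \qquad b(n)=\frac{2+\cos\log n}{n\log n}, \qquad n\geq2.$$
Both sequences decrease and satisfy hypothesis 3. The invariant measures are rotation invariant, so $\phi$ has mean zero. Since $\log(1+i/n)=i/n+O(n^{-2})$, we can choose $x(2)$ so that $x(n)=e^{i\log n}+o(1)$. Then $\phi_n=\cos\log n+o(1)$, and
$$b(n)\left(\cos\log n-\frac14\right) = \frac{7\cos(\log n)+2\cos(2\log n)}{4n\log n}.$$
The sum of these terms converges, because the integrals $\int^\infty\theta^{-1}\cos(j\theta)\,d\theta$, $j=1,2$, converge and the right side has derivative $O(n^{-2})$ in $n$. So $\phi_n-1/4$ is $b$-null and $y(n)\to1/4$. This contradicts Theorem 4.3 of \cite{BorkarGen}. The gap is in displays (6)--(7) there, where the increments of $f(x(n))$ are given the weights $b(n)$ in place of $a(n)$.
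\end{example}

\begin{example}\label{ex2}
Let $Z(n)=(-1)^n$, $h=-x$, $M\equiv0$, $x(n)\equiv0$, $\phi=z$, and
$$a(n)=\frac{2+(-1)^n}{n^{2/3}}, \qquad b(n)=\frac{2+(-1)^n}{n}, \qquad n\geq1.$$
Then (A1) holds by Remark \ref{check}. But $b(n)(\phi_n-1/2)=3(-1)^n/(2n)$ has a convergent sum, so $y(n)\to1/2$. Hence (A2) cannot be omitted.
\end{example}

\begin{theorem}\label{nec}
Let the step sizes satisfy hypothesis 3. Suppose that for every scheme \eqref{SA} with these step sizes that satisfies hypotheses 1--4, almost surely each $y^*\in\Gamma$ is a trajectory in an internally chain transitive invariant set of \eqref{DI}. Then (A1) holds.
\end{theorem}

\begin{proof}
Fix $u,\sigma$ as in (A1) and $\epsilon>0$. We first approximate $u$ by an observable of an ODE. Choose $\delta>0$, a set $A\subset\R$ with $2^m$ elements, $m\geq1$, and $\omega\in A^{\mathbb{Z}}$ such that the piecewise linear function with value $\omega_j$ at $j\delta$ is within $\epsilon$ of $u$ on $[0,\infty)$. Smale's horseshoe (\cite{Smale}, section I.5) is a smooth diffeomorphism of the sphere $S^2$ whose restriction to a compact invariant set is topologically conjugate to the shift on $\{0,1\}^{\mathbb{Z}}$. We may thus identify that set with $A^{\mathbb{Z}}$ so that the $m$-th iterate acts as the left shift. Form the suspension flow of this iterate with return time $\delta$. Embed the resulting compact manifold in some $\R^d$, and extend the vector field to a smooth, compactly supported $h=h(x)$, with flow $\Psi$. The rule
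$$\Psi_{v\delta}(\omega')\mapsto(1-v)\omega'_0+v\omega'_1, \qquad \omega'\in A^{\mathbb{Z}}, \ 0\leq v\leq1,$$
defines a continuous function on a compact subset of $\R^d$. Let $f$ be smooth, compactly supported and within $\epsilon$ of it on that set. The solution $X(\tau):=\Psi_\tau(\omega)$ then satisfies $|f(X(\tau))-u(\tau)|\leq2\epsilon$ for all $\tau\geq0$.

Next we choose the noise so that the iterates follow $X$ exactly with positive probability. Let $x(0)=X(0)$ and $M(n+1)=\chi(n)e(n)$, where
$$e(n) := \frac{X(\tau(n+1))-X(\tau(n))}{a(n)} - h(X(\tau(n))) = O(a(n)),$$
and the $\chi(n)$ are independent, equal to $1$ with probability $(1+a(n)^2)^{-1}$ and to $-a(n)^{-2}$ otherwise. They have mean $0$ and variance $a(n)^{-2}$, so \eqref{mgbd} holds. The $x(n)$ are a.s.\ bounded, since $\sum_n a(n)M(n+1)$ converges and the drift is bounded and vanishes outside a compact set. With probability $\prod_n(1+a(n)^2)^{-1}>0$, all $\chi(n)$ equal $1$, and then $x(n)=X(\tau(n))$ for all $n$.

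Finally, use \eqref{test} with $\phi := f\circ\Psi_\sigma-f$, which is bounded, Lipschitz and has mean zero under every invariant measure. By hypothesis $y(n)\to0$ a.s., so $\phi_n=y(n)+\Delta y(n)/b(n)$ is a.s.\ $b$-null by (N1) and (N2). On the above event, $\phi_n$ is within $4\epsilon$ of $u(\tau(n)+\sigma)-u(\tau(n))$. Since $\epsilon$ was arbitrary, (N1) yields (A1).
\end{proof}

\section{Extensions and future directions}

The proof of Theorem \ref{main} uses only the continuity of $g$. It uses the ratio $b(n)/a(n)$ only through its convergence to zero and through (A1), and the latter enters once, in Theorem \ref{fast}. Stability is also used path by path, so without \eqref{stable} the conclusions hold a.s.\ on the event that the iterates are bounded.

Theorems \ref{main} and \ref{nec} determine the admissible step sizes whenever (A2) holds. We have not determined them for periodic Markov noise without regularity. Example \ref{ex2} suggests that one then also needs the step sizes to be balanced over residue classes of $n$. An exact condition may be delicate, since the period of $p_w$ can change with $w$.

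\end{document}
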